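# Resolvents of vector equilibrium problems and uniqueness of the steepest descent flow of analytic vector objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vector equilibrium problem; Resolvent; Proximal point method; Multiobjective steepest descent; Uniqueness

**Abstract.** We show that the resolvent used for monotone strong vector equilibrium problems is everywhere defined only when the problem is equivalent to a scalar one. We replace it by a Pareto resolvent, which has nonempty values when the image space is finite dimensional and the bimapping is bounded on bounded sets. For the unconstrained minimization of finitely many smooth objectives, the associated evolution equation is the multiobjective steepest descent equation, whose uniqueness was left open by Attouch, Garrigos and Goudou. Our main theorem states that, in any real Hilbert space, its solutions are unique and piecewise analytic if the objectives are real analytic, convex or not. For convex analytic objectives with gradients Lipschitz on bounded sets, this gives a continuous semigroup and an exponential formula. Uniqueness fails on an open set of initial points for two strongly convex $C^\infty$ objectives in the plane.

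**Mathematics Subject Classification:** 47J25; 47H20; 90C29; 34A12

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The real Hausdorff topological vector space $Y\ne\{0\}$ is ordered by a closed, convex, pointed cone $P$, and $e\in\operatorname{int}P$ is fixed.

The equilibrium problem of Blum and Oettli [1] has two vector forms. Given $F:C\times C\to Y$, a point $x\in C$ is a *strong solution* if $F(x,y)\in P$ for all $y\in C$. It is a *weak solution* if $F(x,y)\notin-\operatorname{int}P$ for all $y\in C$.

For monotone scalar problems, iterative methods rest on the resolvent [1,2]. It is everywhere defined, its iterates approximate solutions [3], and as the step tends to zero they converge to a semigroup [4]. In 2012, Shan and Huang [5] used the vector resolvent that sends $x\in H$ to the point $z\in C$ with

$$F(z,y)+\frac er\langle y-z,z-x\rangle\in P,\quad\forall y\in C.\tag{1.1}$$

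Kazmi, Rizvi and Farid [6] built on (1.1) a viscosity Cesàro mean method for split problems. This raises the question of how much of the scalar theory holds for vector problems.

We first observe that (1.1) does not leave the scalar theory. If it is solvable for every $x$, then all scalarizations of $F$ have the same resolvents and the same solutions (Proposition 3.1).

We therefore require the weak inequality for all $y$, and the strong inequality only for $y=x$. This defines the *Pareto resolvent*. Its second requirement is related to the descent constraint of Bonnel, Iusem and Svaiter [7] in vector optimization. If $\dim Y<\infty$ and $F$ is bounded on bounded sets, the Pareto resolvent has nonempty values. Its bounded orbits then have steps of order $n^{-1/2}$, and their weak cluster points are weak solutions (Theorem 3.1). No strong solution is assumed to exist.

The harder question is whether there is a semigroup. Take $C=H$, $P=\mathbb R^m_+$, $e=(1,\dots,1)$ and $F(x,y)=f(y)-f(x)$, where $f=(f_1,\dots,f_m)$ is smooth. The evolution equation attached to the Pareto resolvent is

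$$x'=-s(x),\qquad s(x):=\text{the element of least norm of }\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}.\tag{1.2}$$

This is the continuous form of the steepest descent method of Fliege and Svaiter [8]. Attouch and Goudou [9] and Attouch, Garrigos and Goudou [10] studied existence and asymptotic behaviour for convex objectives, and left uniqueness open. The difficulty is that $s$ is in general only Hölder continuous with exponent $1/2$ [10,11], and need not be monotone. To our knowledge, uniqueness has been available only under conditions that make $s$ locally Lipschitz, such as affine independence of the gradients.

We prove the following.

* If $f_1,\dots,f_m$ are real analytic, solutions of (1.2) are unique and piecewise analytic (Theorem 3.2). Neither convexity nor any independence of the gradients is needed.
* If they are also convex, with gradients Lipschitz on bounded sets, the Pareto resolvent generates a continuous semigroup (Corollary 3.1).
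* For two strongly convex $C^\infty$ functions on $\mathbb R^2$, every point of an open set can be the starting point of a continuum of solutions with different limits (Example 4.1).
* Uniqueness can also fail if the gradients are replaced by two affine strongly monotone operators (Example 4.2).

A similar contrast between analytic and smooth data is known in mechanics with impacts, from work of Percivale [12] and Ballard [13]. We borrow from there the plan of constructing one analytic solution and comparing every other solution with it. Here the gradients may become affinely dependent at several different rates, and the main new step is estimate (3.9), which handles all these rates together.

## 2. Preliminaries

Let $B$ be the set of continuous linear functionals $\xi$ on $Y$ with $\xi\ge0$ on $P$ and $\xi(e)=1$. By separation, $y\in P$ if and only if $\xi(y)\ge0$ for all $\xi\in B$. In particular, $B$ separates points. If $\dim Y<\infty$, then $B$ is compact and convex. We write $F_\xi=\xi\circ F$.

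**Assumption 2.1.** For all $x,y\in C$ and $\xi\in B$:

(i) $F(x,x)=0$ and $F(x,y)+F(y,x)\in-P$;

(ii) $F(\cdot,y)$ is continuous;

(iii) $F_\xi(x,\cdot)$ is convex and lower semicontinuous.

The bimappings $F_1(x,y)+\phi_1(y)-\phi_1(x)$ of [6] are of this type.

**Lemma 2.1** [1,2]. *Under Assumption 2.1, for $\xi\in B$, $r>0$ and $x\in H$ there is exactly one point $z=J^\xi_rx$ of $C$ such that*

$$F_\xi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

**Definition 2.1.** For $x\in C$, the *Pareto resolvent* $R_r(x)$ is the set of $z\in C$ such that

$$F(z,y)+\frac er\langle y-z,z-x\rangle\notin-\operatorname{int}P\quad\forall y\in C,\qquad F(z,x)-\frac er\|z-x\|^2\in P.\tag{2.2}$$

By (iii) and separation, the first condition holds if and only if $z=J_r^\xi x$ for some $\xi\in B$. Likewise, the weak solutions are the points that solve the scalar problem for some $F_\xi$. A solution $z$ of (1.1) equals $J_r^\xi x$ for every $\xi$, so in that case $R_r(x)=\{z\}$. Also, $x\in R_r(x)$ exactly when $x$ is a weak solution.

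**Notation.** Let $\Delta$ be the unit simplex of $\mathbb R^m$. For a family $(a_i)_{i\le m}$ and $\eta\in\mathbb R^m$, put $a_\eta=\sum_i\eta_ia_i$. When both depend on $t$, we distinguish $(a')_\eta=\sum_i\eta_ia_i'$ from $(a_\eta)'$.

By the characterization of the metric projection, $x'=-s(x)$ is equivalent to

$$x'=-\nabla f_\theta(x)\ \text{ for some }\theta\in\Delta,\qquad\langle\nabla f_i(x),x'\rangle\le-\|x'\|^2\quad\forall i.\tag{2.3}$$

The same characterization gives

$$\|s(x)-s(y)\|^2\le(\|s(x)\|+\|s(y)\|)\max_i\|\nabla f_i(x)-\nabla f_i(y)\|.$$

Hence $s$ is continuous, and absolutely continuous solutions of (1.2) are $C^1$.

*Analytic* means locally the sum of a normally convergent power series. For an analytic germ or a formal series $a(t)$, let $\operatorname{ord}a$ be its order of vanishing at $0$, with $\operatorname{ord}0=\infty$. The field $\mathbb R((t))$ of formal Laurent series is ordered by the sign of the leading coefficient. On analytic germs, this is the pointwise order for small $t>0$. An *analytic path* is an analytic germ $\eta$ with $\eta(t)\in\Delta$ for small $t\ge0$.

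**Lemma 2.2.** *Given finitely many $H$-valued analytic germs $b_i$, there are analytic germs $E_1,\dots,E_p$, orthonormal for each $t$, with $b_i=\sum_j\langle b_i,E_j\rangle E_j$.*

**Proof.** Apply the Gram–Schmidt process. Skip a remainder that vanishes identically. Write any other remainder as $t^kb(t)$ with $b(0)\ne0$, and take $b/\|b\|$. □

**Lemma 2.3.** *Let $Q(t)\subseteq\Delta$ be defined by finitely many non-strict linear inequalities with analytic coefficients. There is a finite, possibly empty, set of analytic paths whose values have convex hull $Q(t)$ for all small $t>0$.*

**Proof.** Each vertex solves a nonsingular square subsystem of the constraints. Each subsystem is singular either for all small $t>0$ or for none. In the second case its solution is meromorphic by Cramer's rule, and is feasible either for all small $t>0$ or for none. A feasible solution is bounded, hence analytic at $0$. □

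## 3. Main results

We begin with the two resolvents.

**Proposition 3.1.** *Let Assumption 2.1 hold. Suppose that, for some $r>0$, (1.1) is solvable for every $x\in H$. Then the resolvents and the solution set of $F_\xi$ do not depend on $\xi\in B$, so weak and strong solutions coincide. If $F(x,y)=\phi(y)-\phi(x)$, then $\phi=a+he$ for some $a\in Y$ and some convex $h:C\to\mathbb R$.*

**Proof.** For $z\in C$, put
$$A_\xi z=\{v\in H:F_\xi(z,y)\ge\langle v,y-z\rangle\ \ \forall y\in C\}.$$
Then $v\in A_\xi z$ if and only if $z=J_r^\xi(z+rv)$. By hypothesis $J_r^\xi$ does not depend on $\xi$, so neither does $A_\xi$. This operator determines all resolvents and the solution set.

In the last case, $A_\xi$ is the subdifferential of $\xi\circ\phi$, extended by $+\infty$ outside $C$. Proper lower semicontinuous convex functions with the same subdifferential differ by a constant [14]. So, for fixed $x_0\in C$, the function $h=\xi(\phi-\phi(x_0))$ does not depend on $\xi$. Since $B$ separates points, $\phi=\phi(x_0)+he$. □

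**Theorem 3.1.** *Let Assumption 2.1 hold, let $\dim Y<\infty$, and let $F$ be bounded on bounded sets. Then $R_r(x)\neq\emptyset$ for all $x\in C$ and $r>0$. If $x_n\in R_r(x_{n-1})$ and $v_n=(x_{n-1}-x_n)/r$ for $n\ge1$, then*

$$\|v_{n+1}\|^2\le\langle v_n,v_{n+1}\rangle.\tag{3.1}$$

*If $\{x_n\}_{n\ge0}$ has finite diameter $D$, then $\|x_n-x_{n-1}\|\le3D/\sqrt n$, and all its weak cluster points are weak solutions.*

**Proof.** Put $z_\xi=J_r^\xi x$. By (2.1) and monotonicity,
$$\|z_\xi-x\|^2/r\le F_\xi(z_\xi,x)\le-F_\xi(x,z_\xi).$$
By convexity and the boundedness of $F(x,\cdot)$ near $x$, the last term is at most $c(1+\|z_\xi-x\|)$, with $c$ independent of $\xi$. So $\{z_\xi\}$ is bounded. Adding the inequalities (2.1) for $\xi$ and $\eta$ and using monotonicity, we get
$$\|z_\xi-z_\eta\|^2\le r(\xi-\eta)(F(z_\xi,z_\eta)).$$
Thus $\xi\mapsto z_\xi$ is continuous. By Kakutani's theorem, some $\xi\in B$ minimizes $\eta\mapsto F_\eta(z_\xi,x)$ over $B$. Then $F_\eta(z_\xi,x)\ge\|z_\xi-x\|^2/r$ for all $\eta\in B$, so $z_\xi\in R_r(x)$.

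Now choose $\xi_n$ with $x_n=J_r^{\xi_n}x_{n-1}$. By (2.1) and (2.2),
$$F_{\xi_n}(x_n,x_{n+1})\ge-r\langle v_n,v_{n+1}\rangle,\qquad F_{\xi_n}(x_{n+1},x_n)\ge r\|v_{n+1}\|^2.$$
Monotonicity gives (3.1). In particular, $a_n=\|x_n-x_{n-1}\|$ is nonincreasing.

Suppose that $n$ is the first index with $a_n>3D/\sqrt n$. Then $n>9$. Put $l=\lceil n/2\rceil$, so that $a_l/a_n\le\sqrt2$, and put $u_k=v_k/\|v_k\|$ for $k\le n$. By (3.1),
$$\|u_{k+1}-u_k\|^2\le2(1-a_{k+1}/a_k)\le2\ln(a_k/a_{k+1}).$$
Summation by parts and the Cauchy–Schwarz inequality yield

$$\tfrac32D\sqrt n<\sum_{k=l}^na_k=\langle u_l,x_{l-1}-x_n\rangle+\sum_{k=l}^{n-1}\langle u_{k+1}-u_k,x_k-x_n\rangle\le D(1+\sqrt n).$$

This contradicts $n>9$.

Finally, let $x_n\rightharpoonup\bar x$ and $\xi_n\to\xi$ along a subsequence. For $y\in C$ we have $F_{\xi_n}(y,x_n)\le\langle v_n,x_n-y\rangle\to0$. Boundedness and weak lower semicontinuity give $F_\xi(y,\bar x)\le0$. Apply this at $y_\tau=\bar x+\tau(y-\bar x)$. By convexity, $0=F_\xi(y_\tau,y_\tau)\le\tau F_\xi(y_\tau,y)$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $F_\xi(\bar x,y)\ge0$. □

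We turn to (1.2). Let $f_1,\dots,f_m$ be analytic near $x_0$. Subtracting constants, we assume $f_i(x_0)=0$. To an analytic or formal curve $y(t)$ with $y(0)=x_0$ we attach

$$d_i=y'+\nabla f_i(y),\qquad\gamma_i=\max_jf_j(y)-f_i(y),\tag{3.2}$$

where the maximum is taken in $\mathbb R((t))$. Thus $\gamma_i\ge0$ and $\gamma_i(0)=0$.

**Lemma 3.1.** *There are a formal curve $y$ with $y(0)=x_0$ and formal power series $\theta_i\ge0$ with sum $1$ such that $d_\theta=0$ and $\gamma_\theta=0$.*

**Proof.** We construct analytic curves $y^K$ and analytic paths $\theta^K$ whose data (3.2) satisfy

$$d_{\theta^K}=O(t^K),\qquad\gamma_{\theta^K}=O(t^{2K}).\tag{3.3}$$

For $K=0$, take $y^0=x_0$ and any constant path. Given $y^K$ and $\theta^K$, put $h=t/(K+1)$ and minimize $\gamma_\eta+\frac h2\|d_\eta\|^2$ over $\eta\in\Delta$. A point $\eta$ is a minimizer exactly when, for some $S\subseteq\{1,\dots,m\}$, it is supported in $S$ and

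$$\gamma_i+h\langle d_i,d_\eta\rangle\le\gamma_j+h\langle d_j,d_\eta\rangle,\quad\forall i\in S,\ \forall j.\tag{3.4}$$

By Lemma 2.3, one set $S$ and one analytic path $\eta$ satisfy these conditions for all small $t>0$. Comparison with $\theta^K$ gives $t\|d_\eta\|^2=O(t^{2K})$. Orders are integers, so $d_\eta=O(t^K)$.

Set $\theta^{K+1}=\eta$ and $y^{K+1}=y^K-hd_\eta$. Since $(hd_\eta)'=d_\eta+O(t^{K+1})$, we have
$$(y^{K+1})'+\nabla f_\eta(y^{K+1})=O(t^{K+1}).$$
By Taylor's formula, up to a term independent of $i$,
$$f_i(y^{K+1})=-\gamma_i-h\langle d_i,d_\eta\rangle+O(t^{2K+2}).$$
By (3.4), the new $\gamma_i$ is $O(t^{2K+2})$ for $i\in S$. This proves (3.3) for $K+1$.

Since $y^{K+1}-y^K=O(t^{K+1})$, the curves converge coefficientwise to a formal curve $y$. With the data (3.2) of $y$, consider
$$\psi(\eta)=\gamma_\eta+\sum_j|\langle d_j,d_\eta\rangle|$$
on the simplex over $\mathbb R((t))$. This function is linear on each of finitely many polytopes covering the simplex. Over any ordered field a polytope is the convex hull of finitely many vertices, so $\psi$ has a minimizer $\theta$.

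For every $K$ we have $0\le\psi(\theta)\le\psi(\theta^K)=O(t^K)$. Hence $\psi(\theta)=0$, which gives $\gamma_\theta=0$ and $\|d_\theta\|^2=0$. The $\theta_i$ lie between $0$ and $1$, so they are power series. □

**Lemma 3.2.** *The series in Lemma 3.1 can be chosen convergent. The curve $y$ then solves (1.2) for small $t\ge0$.*

**Proof.** Keep $y$, and choose $\theta$ with minimal support $S$. Then $\gamma_i=0$ for $i\in S$. Fix $i_0\in S$, and put $g=(f_i-f_{i_0})_{i\in S\setminus\{i_0\}}$ and $\mu=(\theta_i)_{i\in S\setminus\{i_0\}}$. As formal series,

$$y'+\nabla f_{i_0}(y)+Dg(y)^*\mu=0,\qquad g(y)=0.\tag{3.5}$$

If $S=\{i_0\}$, convergence follows from Cauchy's theorem. Otherwise, the rows of $Dg(y)$ are linearly independent over $\mathbb R((t))$. Indeed, a dependence gives $\beta\ne0$, supported in $S$, with $\sum\beta_i=0$ and $d_\beta=0$. Adding a suitable multiple of $\beta$ to $\theta$ would reduce its support. The Gram determinant of the rows therefore has finite order $\ell$.

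Let $\bar y,\bar\mu$ be the truncations of $y,\mu$ at degree $\ell+2$. By Lemma 2.2, $Dg(\bar y)=LV$, where $L$ is an analytic square matrix, $V$ is analytic and $VV^*=I$. The Gram determinant at $\bar y$ equals $(\det L)^2$ and has order $\ell$. Hence $\ell=2q$, and $t^qL^{-1}$ is analytic. Put $M=q+1$ and write

$$y=\bar y+t^M\omega,\qquad\mu=\bar\mu+t^q(L^*)^{-1}\nu.$$

Here $\omega,\nu$ are formal power series without constant term. The pair $(\bar y,\bar\mu)$ satisfies (3.5) up to $O(t^{2M})$. Taylor's formula therefore turns (3.5) into

$$t\omega'+M\omega+V^*\nu=t\Psi_1(t,\omega,\nu),\qquad V\omega=t\Psi_2(t,\omega),$$

with $\Psi_1,\Psi_2$ analytic near the origin.

Apply $t\,d/dt+M$ to the second equation, and substitute for $t\omega'$ from the first. Since $VV^*=I$, we obtain $\nu=t\Psi_3(t,\omega,\nu)$ with $\Psi_3$ analytic. By the implicit function theorem, $\nu=t\Psi_4(t,\omega)$ with $\Psi_4$ analytic. Consequently

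$$t\omega'+M\omega=tG(t,\omega)\tag{3.6}$$

for an analytic $G$. This equation determines the coefficients of $\omega$ recursively. It also has a holomorphic solution, because
$$\omega\mapsto t\int_0^1\tau^MG(\tau t,\omega(\tau t))\,d\tau$$
is a contraction on a small ball of bounded holomorphic functions from a small disc into the complexification of $H$. Thus $\omega$, $\nu$, $y$ and $\theta$ converge.

Let $\Phi=\max_jf_j(y)$, so that $\gamma_i'=\Phi'-\langle\nabla f_i(y),y'\rangle$. Averaging with $\theta$ gives $\Phi'=-\|y'\|^2$. Each $\gamma_i$ is analytic, nonnegative and zero at $0$, so $\gamma_i'\ge0$ for small $t\geq 0$. Hence (2.3) holds. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $f_1,\dots,f_m$ be real analytic on an open subset $U$ of a real Hilbert space. For every $x_0\in U$, equation (1.2) has exactly one maximal solution with $x(0)=x_0$. On each compact time interval, this solution consists of finitely many analytic arcs.*

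**Proof.** Let $y$ and $\theta^*$ be the analytic curve and path of Lemma 3.2, with data $d_i,\gamma_i$. Let $x$ be any solution starting at $x_0$, and put $w=x-y$. We show that $w=0$ for small $t>0$. Below, $c$ denotes constants independent of $t$.

*Step 1: an energy identity.* Put

$$\rho_i(t)=-f_i(x(t))-\int_0^t\|x'\|^2,\qquad\Lambda=\rho_{\theta^*}.$$

By (2.3), $\rho_i'\ge0$, so $\rho_i\ge0$ and $\Lambda\ge0$. For each $t$, choose $\theta=\theta(t)\in\Delta$ with $x'=-\nabla f_\theta(x)$. We need no regularity of $\theta$. We have
$$(\rho')_\theta=0,\qquad d_\theta=-w'+O(\|w\|).$$

The remainder $q_i=f_i(x)-f_i(y)-\langle\nabla f_i(y),w\rangle$ is $O(\|w\|^2)$. By symmetry of the Hessian,
$$q_i'=\langle\nabla f_i(x)-\nabla f_i(y),w'\rangle+\langle\nabla f_i(x)-\nabla f_i(y)-\nabla^2f_i(y)w,y'\rangle,$$
which is $O(\|w\|\|w'\|+\|w\|^2)$.

Up to a term independent of $i$, the difference $f_i(x)-f_i(y)$ equals $\gamma_i-\rho_i$. Subtract the $\theta^*$-average, and use $\nabla f_{\theta^*}(y)=-y'$ and $\gamma_{\theta^*}=0$. This gives

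$$\langle d_i,w\rangle=\Lambda-\rho_i+\gamma_i+q_{\theta^*}-q_i.\tag{3.7}$$

Differentiating (3.7) and then averaging with $\theta(t)$, we get

$$\|w'\|^2+\Lambda'=\langle(d')_\theta,w\rangle-(\gamma')_\theta+O(\|w\|\|w'\|+\|w\|^2).\tag{3.8}$$

*Step 2: an estimate along analytic paths.* Let $\eta$ be an analytic path and $k\ge0$ an integer. We claim that, for small $t>0$,

$$\langle(d')_\eta,w\rangle-(\gamma')_\eta\le\Big(\frac kt+c\Big)\Lambda+c\Big(\frac{\|w\|^2}t+\|d_\eta\|\|w\|+t^k\|w\|\Big),\tag{3.9}$$

and that the term $t^k\|w\|$ can be omitted when $k$ is large enough. The constants and the time interval may depend on $\eta$ and $k$.

Put
$$\kappa=\min\{k,\ \operatorname{ord}d_\eta,\ \operatorname{ord}\gamma_\eta-1\}\ge0,$$
and let $n_i=\operatorname{ord}\eta_i$, $\alpha_i=\kappa\eta_i-t\eta_i'$ and $I=\{i:n_i<\kappa\}$. By the product rule,

$$t(d')_\eta=\sum_{i\in I}\alpha_id_i+Z,\qquad Z=t(d_\eta)'-\kappa d_\eta+\sum_{i\notin I}\alpha_id_i.\tag{3.10}$$

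Any analytic germ $a$ of order at least $\kappa$ satisfies $ta'-\kappa a=O(t^{\kappa+1})$. Applying this to $d_\eta$, and to $\eta_i$ for $i\notin I$, we get $Z=O(t^{\kappa+1})$. Since $\sum_i\alpha_i=\kappa$, we also get $\sum_{i\in I}\alpha_i\le k+ct$. For $i\in I$,
$$\alpha_i=(\kappa-n_i+O(t))\eta_i>0.$$

Suppose that $\eta_i\gamma_i\not\equiv0$. The terms of $\gamma_\eta$ are nonnegative, so $n_i+\operatorname{ord}\gamma_i\ge\operatorname{ord}\gamma_\eta\ge\kappa+1$. Moreover, $t\gamma_i'=(\operatorname{ord}\gamma_i+O(t))\gamma_i$, with $\operatorname{ord}\gamma_i\ge1$. Hence
$$t\eta_i\gamma_i'-\alpha_i\gamma_i\ge\tfrac12\eta_i\gamma_i\quad(i\in I),\qquad t\eta_i\gamma_i'\ge\tfrac12\eta_i\gamma_i\quad(i\notin I).$$
These inequalities are trivial if $\eta_i\gamma_i\equiv0$.

By (3.7) and $\rho_i\ge0$, we have $\langle d_i,w\rangle\le\Lambda+\gamma_i+c\|w\|^2$. Taking the inner product of (3.10) with $w$ therefore gives

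$$t\big(\langle(d')_\eta,w\rangle-(\gamma')_\eta\big)\le(k+ct)\Lambda-\tfrac12\gamma_\eta+c\|w\|^2+\|Z\|\|w\|.$$

By the definition of $\kappa$,
$$\|Z\|\le c\,(t^{k+1}+t\|d_\eta\|+\gamma_\eta).$$
Since $w(t)\to0$, the term $c\gamma_\eta\|w\|$ is absorbed by $-\frac12\gamma_\eta$. This proves (3.9).

Now let $k$ exceed all the finite numbers among $\operatorname{ord}d_\eta$, $\operatorname{ord}\gamma_\eta$ and the $n_i$. If $\kappa<k$, the term $t^{k+1}$ is not needed in the bound for $Z$. If $\kappa=k$, then $d_\eta\equiv0$ and $\eta_i\equiv0$ for $i\notin I$, so $Z=0$. This proves the claim.

*Step 3: passage to the actual multiplier.* Apply Lemma 2.2 to $d_1,\dots,d_m$. The signs of the numbers $\langle d_\eta,E_j\rangle$, $j\le p$, divide $\Delta$ into finitely many closed polytopes. On each of them, $\sum_j|\langle d_\eta,E_j\rangle|$ is linear in $\eta$. By Lemma 2.3, there are finitely many analytic paths $\eta^l$ such that, for each small $t>0$, we can write $\theta(t)$ as a convex combination $\sum_l\lambda_l\eta^l(t)$ with

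$$\sum_l\lambda_l\|d_{\eta^l}\|\le\sqrt m\,\|d_\theta\|\le c(\|w'\|+\|w\|).$$

At a fixed time, the left side of (3.9) is linear in $\eta(t)$. We can therefore average (3.9) with the weights $\lambda_l$ and insert the result in (3.8):

$$\|w'\|^2+\Lambda'\le\Big(\frac kt+c\Big)\Lambda+c\Big(\frac{\|w\|^2}t+\|w\|\|w'\|+\varepsilon_kt^k\|w\|\Big).\tag{3.11}$$

Here $\varepsilon_k=1$ for $k<k_0$ and $\varepsilon_k=0$ for $k\ge k_0$, for some integer $k_0$.

*Step 4: conclusion.* Put $W=\Lambda+\frac12\int_0^t\|w'\|^2\ge0$. The Cauchy–Schwarz inequality gives $\|w\|^2/t\le2W$. Also $t^k\|w\|\le\|w\|^2/t+t^{2k+1}$. Applying Young's inequality to $\|w\|\|w'\|$ in (3.11), we obtain

$$W'\le\Big(\frac kt+c\Big)W+c\,\varepsilon_kt^{2k+1}.\tag{3.12}$$

Suppose that $W=O(t^{k+1})$, as is the case for $k=0$. Then $t^{-k}\exp(-ct)W\to0$ as $t\downarrow0$. Integrating (3.12) gives
$$W\le c\,\varepsilon_kt^{2k+2}=O(t^{k+2}).$$
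After finitely many steps we reach $k=k_0$, where $W=0$ on an interval $[0,t_0]$. Hence $x=y$ on this interval.

The argument applies at every initial point. Reversing time in (1.2) replaces each $f_i$ by $-f_i$, so it also applies backwards. Thus solutions exist locally, are unique, and are given by a convergent power series on each side of every time. Continuation and compactness complete the proof. □

**Corollary 3.1.** *Let $f_1,\dots,f_m$ be convex and analytic on $H$, with gradients Lipschitz on bounded sets. Then (1.2) defines a jointly continuous semigroup $\{T(t)\}_{t\ge0}$ on $H$. Let $R_r$ be the Pareto resolvent of $F(x,y)=f(y)-f(x)$, with $P=\mathbb R^m_+$ and $e=(1,\dots,1)$. If $r_j\downarrow0$, $x_0^j\to x_0$ and $x_n^j\in R_{r_j}(x_{n-1}^j)$, then*

$$x^j_{\lfloor t/r_j\rfloor}\to T(t)x_0$$

*in norm, uniformly for bounded $t$.*

**Proof.** For an orbit of $R_r$, (2.1) and (2.2) give

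$$v_n=\nabla f_{\xi_n}(x_n),\quad\xi_n\in\Delta,\qquad f_i(x_n)+r\|v_n\|^2\le f_i(x_{n-1}).\tag{3.13}$$

By (3.1), (3.13) and convexity, $\|v_n\|\le\|v_1\|\le\|\nabla f_1(x_0)\|$. So, on a bounded time interval, the polygonal interpolants $X_j$ of the given orbits are uniformly bounded and uniformly Lipschitz. They satisfy $X_j'=-\nabla f_{\theta^j(t)}(X_j)+O(r_j)$ for $\Delta$-valued step functions $\theta^j$.

Every subsequence has a further subsequence along which $\theta^j\to\theta$ weakly* in $L^\infty$. Let $x$ solve $x'=-\nabla f_{\theta(t)}(x)$ with $x(0)=x_0$. It exists on the whole interval, since monotonicity gives $\|x(t)-x_0\|\le t\max_i\|\nabla f_i(x_0)\|$. Approximating each $\nabla f_i(x(\cdot))$ by step functions shows that
$$\int_0^t(\nabla f_{\theta^j}-\nabla f_\theta)(x)\to0$$
uniformly in $t$. By Gronwall's inequality, $X_j\to x$ uniformly, and so $X_j'\rightharpoonup x'$ in $L^2$.

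Summing (3.13) and passing to the limit gives
$$f_i(x(t_2))+\int_{t_1}^{t_2}\|x'\|^2\le f_i(x(t_1)),\qquad t_1<t_2.$$
Thus (2.3) holds almost everywhere, and $x$ solves (1.2). By Theorem 3.2, $x$ does not depend on the subsequence. This proves global existence, the semigroup law and the convergence statement.

For continuity, let $x_0^j\to x_0$. Choose $r_j$ so small that $X_j$ is within $1/j$ of $T(\cdot)x_0^j$ on the given interval, and apply the convergence statement. □

**Remark 3.1.** Theorem 3.2 concerns finitely many objectives without constraints. We make no uniqueness claim for constrained or nonsmooth problems, or for non-polyhedral cones.

## 4. Examples

Both examples use an elementary fact. For $b\ne0$, the element of least norm of $\operatorname{conv}\{a+b,a-b\}$ is $a+\theta b$, where $\theta$ is the projection of $\theta_0=-\langle a,b\rangle/\|b\|^2$ onto $[-1,1]$. This element is locally Lipschitz in $(a,b)$, and it is orthogonal to $b$ when $|\theta_0|\le1$.

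The first example shows that analyticity cannot be replaced by smoothness and strong convexity.

**Example 4.1.** *For every $\varepsilon\in(0,1)$ there are $f_\pm\in C^\infty(\mathbb R^2)$ with $\|\nabla^2f_\pm-I\|\le\varepsilon$, a nonempty open set $U$, and a nondegenerate segment $\Sigma$ of Pareto minimizers with the following property. For every $x_0\in U$ and every $p\in\Sigma$, some solution of (1.2) starts at $x_0$ and converges to $p$. Moreover, no continuous semigroup on $\mathbb R^2$ consists of solutions of (1.2).*

**Proof.** Put $\sigma=10^{-4}$. Choose a smooth function $\varphi:[0,1]\to[\frac12,8]$, constant near each endpoint, with
$$\varphi(0)=1,\qquad\varphi(1-\sigma)=8,\qquad\varphi(1)=\tfrac12,\qquad0\le\varphi'\le10\ \text{ on }[0,1-\sigma].$$
Let $N\ge4$, $\delta_k=2^{-k}$ and $L_k=\frac1k-\frac1{k+1}$. Define an even function $b$ by $b(0)=0$, by $b(u)=\delta_N$ for $|u|\ge1/N$, and by

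$$b(u)=\delta_k\,\varphi\Big(\frac{1/k-|u|}{L_k}\Big),\qquad\frac1{k+1}\le|u|\le\frac1k,\quad k\ge N.$$

On the $k$th piece, $b^{(j)}=O(2^{-k}k^{2j})$. Hence $b\in C^\infty$, and its $C^2$ norm tends to $0$ as $N\to\infty$. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(v)=v$ on $[-2,2]$, and set

$$f_\pm(u,v)=\tfrac12(u-1)^2+\tfrac12v^2\pm b(u)\chi(v).$$

Fix $N$ so large that the Hessian bound holds and $|b'|\le\frac14$.

For $u\ne0$ and $|v|\le1$, equation (1.2) is the locally Lipschitz system

$$u'=1-u-\theta b'v,\qquad v'=-v-\theta b,\qquad\theta_0=\frac{v\,((1-u)b'-b)}{(b'v)^2+b^2}.$$

If also $|u|\le1/N$, then $u'\ge\frac12$, so trajectories are graphs $v(u)$. Follow such a graph in the direction of decreasing $|u|$. This is forwards in time for $u<0$ and backwards for $u>0$. Put $\beta_k=\delta_kL_k/30$, and suppose that $|v|\le\beta_k$ at $|u|=1/k$.

On the first part of the piece, $b$ grows from $\delta_k$ to $8\delta_k$. Along the curve $bv=\text{const}$ through the given point,

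$$|\theta_0|\le\frac{\beta_k\,(20\delta_k/L_k+8\delta_k)}{\delta_k^2}<1.$$

The field is therefore tangent to this curve, and the trajectory follows it. At the end of this part, $|v|\le\beta_k/8$.

The remaining part has length $\sigma L_k$. On it, $|dv/du|\le2(|v|+8\delta_k)\le18\delta_k$ as long as $|v|\le\delta_k$. So $v$ changes by at most $18\sigma\delta_kL_k<\beta_k/8$. Thus $|v|\le\beta_k$ throughout the piece, and $|v|\le\beta_k/4\le\beta_{k+1}$ at its end.

By induction, every trajectory through $(-1/N,v_0)$ with $|v_0|\le\beta_N$ reaches the origin in finite time. Likewise, every trajectory through $(1/N,v_1)$ with $|v_1|\le\beta_N$ comes from the origin in finite time. Since $s$ is continuous, any incoming trajectory can be joined to any outgoing one.

For $|u|\ge1/N$ and $|v|\le\beta_N$, we have $s(u,v)=(u-1,0)$. We may therefore take

$$U=\{u<-1/N,\ |v|<\beta_N\},\qquad\Sigma=\{1\}\times[-\beta_N,\beta_N].$$

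Each point of $\Sigma$ is the unique minimizer of a convex combination of $f_+$ and $f_-$, so it is a Pareto minimizer.

Finally, let $T$ be a continuous semigroup of solutions, and let $x(\cdot)$ be an outgoing trajectory with $x(0)=0$. Local uniqueness in $\{u>0,\ |v|<1\}$ gives $T(t)x(\tau)=x(t+\tau)$ for $\tau>0$. Letting $\tau\downarrow0$ gives $T(t)0=x(t)$ for every outgoing trajectory, which is impossible. □

The second example shows that Theorem 3.2 does not extend from gradients to monotone operators.

**Example 4.2.** On $\mathbb R^2$, let $A_\pm(u,v)=(u-1,v)\pm(-2v,u)$. These affine operators are strongly monotone with constant $\frac12$. For
$$F(x,y)=(\langle A_+x,y-x\rangle,\langle A_-x,y-x\rangle),$$
with $P=\mathbb R^2_+$ and $e=(1,1)$, the relation $z\in R_r(x)$ is the implicit Euler step for $x'=-s(x)$. Here $s(x)$ is the element of least norm of $\operatorname{conv}\{A_+x,A_-x\}$. *This equation has a continuum of solutions starting at the origin.*

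**Proof.** Here $\theta_0=-(2-u)v/(4v^2+u^2)$. On the arc $v=\lambda u^2$, where $|\lambda|\le\frac14$ and $0<u\le\frac12$, we have $|\theta_0|\le\frac12$. The field is then orthogonal to $(-2v,u)$, and hence tangent to the arc. Moreover, $u'=1-u+2\theta_0v\ge\frac7{16}$. Each of these arcs is therefore traced by a solution starting at the origin. □
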